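# How Much Return Does a Larger Tree Buy? Sharp Leaf and Depth Laws for Hyperplane Decision Tree Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision tree (DT) policies trade size against return. The RGMDT framework of Chen et al. clusters action-value vectors by cosine distance, separates the clusters with hyperplanes, and states a return gap that decays as the inverse square root of the depth. We ask what the best possible decay is. Consider a critic that is linear in the observation, with $N$ joint actions, vector norm at most $Q_{\max}$, and cosine distance at most $\epsilon$ from a cluster center. For large $N$ and $N\le L\le 2^{N^{1/6}}$, we prove that the worst-case average-return gap of the best $L$-leaf hyperplane DTs is
$$\Theta\Big(Q_{\max}\sqrt{\frac{\epsilon}{\log_N L}}\cdot\frac NL\Big).$$
The lower bound holds even for an agent with only two actions. It rests on a sharp size bound for a classical problem: locating the maximum of $N$ numbers in $[0,1]$ to within $\delta$ takes $\Theta(N/\delta)$ leaves, so arbitrary hyperplanes save only a constant factor over a list of thresholds. Depth behaves differently. For the average return, balanced trees gain only a constant factor up to depth $cN/\log N$. For a discounted return with horizon $H\ge N^{\Omega(1)}$, the optimal factor at depth $D$ is $\Theta(\min\{1,\sqrt{\log H/D}\})$.

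## 1 Introduction

A DT extracted from a reinforcement learning (RL) policy can be read and verified only while it stays small. It therefore matters how much return each additional leaf or level can recover.

RGMDT [1] expresses this trade-off through the geometry of the critic. If the action-value vectors in a leaf have norm at most $Q_{\max}$ and cosine distance $\epsilon$ from their center, assigning them one action costs $O(Q_{\max}\sqrt\epsilon)$. For $n$ agents growing balanced trees with $L$ leaves, [1] states the bound $O(nQ_{\max}\sqrt{\epsilon/(\log_2(L+1)-1)})$. Two questions remain. (1) The size factor is asserted after an argument for a single iteration, and no lower bound accompanies it. **What is the true rate?** (2) The construction uses general hyperplanes and grows level by level. **Are these the right splits and the right shape?**

We answer both questions for critics that are linear in the features the tree reads. This includes trees built on the last hidden layer of a deep critic.

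**The main idea** of the lower bound is that a small group of hyperplanes cannot tell most actions apart from a little dense noise. We raise a few random actions to a common value and use the noise to hide our changes from the tests. A group of about $N$ leaves can then exclude only an $O(\delta)$ interval of common values, whatever its hyperplanes are.

The **contributions** are: (1) We determine the optimal return gap of $L$-leaf trees up to absolute constants. (2) We prove a tight size bound for linear decision trees that approximate the maximum. (3) We show that the dependence on $n$ is linear for additive critics and exponential for coupled critics. (4) We show that a square-root law in the depth fails for the average return and holds under discounting, at a necessary logarithmic cost in the horizon.

## 2 Related Work

**Return Guarantees for Tree Policies.** VIPER [3] bounds the return of an extracted tree by its imitation loss, and MAVIPER [4] extends the algorithm to teams. The closest works are RGMComm [2], which introduced the cosine-distance bound, and RGMDT [1]. Neither gives a lower bound. Garrido-Merchán [5] bounds the length of axis-aligned rule lists near an oblique boundary, an obstruction that hyperplane splits remove. Guyard et al. [6] study exact hyperplane trees for integer programs, where each optimal solution needs its own leaf. Our lower bound holds with only two labels.

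**The Complexity of the Maximum.** Finding the exact maximum of $N$ reals takes depth $N-1$ [7] and exponentially many leaves, even with polynomial tests of fixed degree [8]; see also [9]. These bounds do not survive an additive error, since a list of about $N/\delta$ thresholds then suffices. To our knowledge, the optimality of that list has not been shown before. Approximation of the maximum by neural networks is studied in [10].

**Borrowed Tools.** We use heavy paths [11] and a notion close to generalized leverage scores [12]. Shrinking a convex body additively along hyperplane cuts is an idea from plank-type theorems [13, 14]. The depth theorem combines the adaptive-sensing argument of [15], the one-bit correlation estimator of [16], and pseudo-determinism [17].

## 3 Preliminaries and Problem Formulation

There are $n$ agents with **joint action** set $A=A_1\times\dots\times A_n$, where $|A_1|\ge2$ and $N=|A|$. All agents observe the **state** $o\in\Omega$, a finite subset of a Euclidean space. Local observations are treated in Thm. 4.4. The transition kernel is $P$ and the reward is $R$.

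For $\gamma<1$, the return is $J(\pi)=(1-\gamma)\mathbb E\sum_t\gamma^tR_t$. For $\gamma=1$, it is the long-run average reward, the criterion of [1]. The **horizon** is $H=1/(1-\gamma)\in[1,\infty]$, and $d^\pi$ is the corresponding visitation distribution. The **critic** satisfies
$$\bar g+Q(o,a)=R(o,a)+\gamma\sum_{o'}P(o'|o,a)\max_bQ(o',b),\tag{1}$$
where $\bar g$ is a constant, equal to zero if $\gamma<1$. The **oracle** $\pi^*$ is greedy for $Q$.

We assume that the **action-value vector** $q(o)=(Q(o,a))_{a\in A}$ is an affine function of $o$. Some link of this kind is needed. Without it, states on a line can have alternating best actions, and no fixed tree size helps.

A **cluster** has a unit center $h$, with cosine distance $\epsilon(o)=1-\langle q(o),h\rangle/\|q(o)\|_2$, taken as zero if $q(o)=0$. For $0<\epsilon\le1$, let $\mathcal M$ be the class of problems having a center with $\epsilon(o)\le\epsilon$ and $\|q(o)\|_2\le Q_{\max}$ at every state. This describes the growth of one cluster. Our upper bounds can be applied separately below each leaf of an existing tree.

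A **tree** is binary, has tests $\langle w,o\rangle\ge\theta$, and has an action at each leaf. Strict tests are obtained by negating and swapping children. Each agent has its own tree, and $\mathcal T$ denotes the joint policy. The **optimal return gap** is
$$\sup_{\mathcal M}\ \min_{\mathcal T}\ \big[J(\pi^*)-J(\mathcal T)\big].$$
We call it $G_{\rm leaf}(L)$ when $\gamma=1$ and each tree has at most $L$ leaves. We call it $G_{\rm depth}(D,H)$ when each tree has depth at most $D$.

Throughout, $c$ and $C$ are positive absolute constants, and $N$ exceeds an absolute constant.

## 4 Theoretical Results and Methodology

Write $\operatorname{reg}(q,a)=\max_bq_b-q_a$. We start from a form of the performance difference lemma [18].

**Lemma 4.1** (Regret Identity). *Every deterministic stationary policy satisfies*
$$J(\pi^*)-J(\pi)=\mathbb E_{o\sim d^\pi}\operatorname{reg}(q(o),\pi(o)).$$

*Proof.* Let $V(o)=\max_aQ(o,a)$. By (1), $R(o,a)=\bar g+V(o)-\gamma\mathbb EV(o')-\operatorname{reg}(q(o),a)$. Telescoping gives $J(\pi)=\bar g+(1-\gamma)\mathbb EV(o_0)-\mathbb E_{d^\pi}\operatorname{reg}$. The last term vanishes for $\pi^*$. ∎

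**Theorem 4.2** (Leaf Law). *For $N\le L\le2^{N^{1/6}}$,*
$$G_{\rm leaf}(L)=\Theta\Big(Q_{\max}\sqrt{\frac{\epsilon}{\log_NL}}\cdot\frac NL\Big).$$
*For $L\le N$, we have $G_{\rm leaf}(L)=\Theta(Q_{\max}\sqrt\epsilon)$. The lower bounds hold even if only agent 1 is restricted to a tree.*

**Proof Sketch.** The upper bound is proved in Section 5 and the lower bound in Appendices A.1 and A.2. The lower bound has four steps.

*Step 1: Reducing to a choice between two colors.* Split $A_1$ as evenly as possible, and color each joint action red or blue according to its first component. Label each leaf of agent 1 with its color. For a tree $T$ labeled by colors, define
$$\operatorname{err}_T(q)=\max_iq_i-\max_{i\text{ of color }T(q)}q_i .$$
The team's regret is at least this error, whatever the other agents do. The core of the paper is the following bound.

**Theorem 4.3** (Approximate Maximum). *Let $N\le L\le2^{N^{1/6}}$ and $r=\log_NL$. Color the coordinates of $\mathbb R^N$ red and blue, with at least $N/3$ of each. For every tree $T$ with at most $L$ leaves, there is a $q$ with*
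$$\|q\|_\infty\le1,\qquad\|q\|_2\le8\sqrt r,\qquad\operatorname{err}_T(q)\ge cN/L .$$

*Step 2: Hiding a few actions.* A path enters the smaller subtree at most $\log_2L$ times. We choose $O(r)$ random coordinates. Along every path, most of them can be changed without affecting the tests at those turns, using a small correction on the remaining coordinates.

*Step 3: Shrinking a convex body.* We design a convex body in which raising a chosen coordinate pays for its own correction. Any point can then be moved to a point with many tied maxima. If the error is at most $\delta$, a group of leaves whose tests cannot see these ties is avoided by reducing the body's radius by $3\delta$. The reductions add, with no loss in the recursion.

*Step 4: Counting the groups.* The leaves split into $O(L/N)$ such groups. They cannot all be avoided, so $\delta=\Omega(N/L)$.

With $m$ actions per agent, $N=m^n$. Thus each agent in a coupled team needs $\Omega(m^n)$ leaves before the worst-case gap falls below a constant multiple of $Q_{\max}\sqrt\epsilon$. Additive critics remove this effect.

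**Theorem 4.4** (Additive Teams). *Let $o=(o_1,\dots,o_n)$ and $Q(o,a)=\sum_jQ_j(o_j,a_j)$, where agent $j$ has $m$ actions and reads only $o_j$. Suppose each local action-value vector is affine in $o_j$, has norm at most $Q_{\max}$, and is within cosine distance $\epsilon$ of a center $h_j$. For large $m$ and $m\le L\le2^{m^{1/6}}$, the optimal average-return gap is*
$$\Theta\Big(nQ_{\max}\sqrt{\frac{\epsilon}{\log_mL}}\cdot\frac mL\Big).$$

*Proof.* The joint regret is the sum of the local regrets, and the upper bound in Section 5 holds state by state. For the lower bound, run $n$ independent copies of the single-agent instance of Thm. 4.2 and add their rewards. ∎

**Theorem 4.5** (Depth Law). *For $1\le D\le cN/\ln N$ and $1\le H\le\infty$,*
$$c\sqrt{\min\Big\{1,\frac{\ln(eH)}D\Big\}}\ \le\ \frac{G_{\rm depth}(D,H)}{Q_{\max}\sqrt\epsilon}\ \le\ C\sqrt{\min\Big\{1,\frac{\ln(NH)}D\Big\}} .$$
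*The two sides have the same order when $H\ge N^\alpha$ for a fixed $\alpha>0$, including $H=\infty$.*

**Proof Sketch.** A depth-$D$ tree misses an advantage $\mu$ hidden in Gaussian noise with probability at least $ce^{-3\mu^2D}$. An environment with horizon $H$ can wait for an event of probability $1/H$ and then repeat it (Appendix A.3). The matching trees are built in Section 5.

**Remark 4.6.** For one agent and $H=\infty$, Thm. 4.5 gives a problem on which every balanced tree with up to $2^{cN/\ln N}$ leaves has gap $\Omega(Q_{\max}\sqrt\epsilon)$. Hence the depth factor stated in [1] cannot hold with a constant independent of the number of actions. Measuring cosine distance to the means of the final leaves, as [1] does, changes nothing. Our vectors lie in a convex cone of half-angle $\varphi$ with $\sin^2\varphi\le\epsilon$, so all those distances are at most $1-\cos2\varphi\le2\epsilon$.

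## 5 Constructing Trees That Attain the Optimal Return Gaps

Every test below is affine in $q$, and hence in $o$. All agents use the same tests, and each outputs its own component of the selected joint action. Let $M_k$ be a set of $k$ actions with the largest coordinates of $h$, and let $a_0\in M_k$ have the largest one.

**Threshold Lists.** Let $x_a$ be $q_a$ minus a common linear reference, chosen so that $\Delta=\max_ax_a\ge0$. Take thresholds $0=t_0<\dots<t_{\Lambda-1}$. Go through them from largest to smallest, testing $x_a\ge t_j$ for each $a$, and output the first action that passes. The last test is unnecessary, so the list has $N\Lambda$ leaves. Its regret is at most $\Delta-t_j$, where $t_j$ is the largest threshold not exceeding $\Delta$.

On $[0,1]^N$, take $x=q$, $t_j=j/\Lambda$ and $\Lambda=\lfloor L/N\rfloor$. The regret is at most $2N/L$. Rescaling the cube in Thm. 4.3 gives the matching lower bound.

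**Corollary 5.1.** *For $N\le L\le2^{N^{1/6}}$, the least worst-case regret of an $L$-leaf hyperplane tree on $[0,1]^N$ is $\Theta(N/L)$. An axis-aligned list attains this order.*

**A Bound in the Average Cosine Distance.** Put $z=q-\|q\|_2h$, so that $\|z\|_2\le Q_{\max}\sqrt{2\epsilon(o)}$. With $x_a=q_a-q_{a_0}$, we have $x_a\le z_a-z_{a_0}$, and therefore
$$\Delta\le2Q_{\max}\sqrt{\epsilon(o)}.\tag{2}$$
In particular, the single leaf $a_0$ has gap at most $2Q_{\max}\sqrt\epsilon$.

Now let $\zeta=2Q_{\max}\sqrt\epsilon$, $\Lambda=\lfloor L/N\rfloor$ and $t_j=\zeta\tan(j\pi/(2\Lambda))$. By the mean value theorem, the regret is at most
$$\frac{\pi\zeta}{2\Lambda}\Big(1+\frac{\Delta^2}{\zeta^2}\Big)\le2\pi Q_{\max}\sqrt\epsilon\,\frac NL\Big(1+\frac{\epsilon(o)}\epsilon\Big).\tag{3}$$
So the gap is at most $4\pi Q_{\max}\sqrt\epsilon\,N/L$ even if $\epsilon$ bounds only the *average* of $\epsilon(o)$ under the list's visitation distribution. By Thm. 4.2, this is optimal for $L\le N^{O(1)}$.

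**Exact Comparisons Above a Threshold.** Let $r=\log_NL$. For $r<2$, (3) proves the upper bound of Thm. 4.2. For $r\ge2$, set
$$k=\lfloor r/2\rfloor,\qquad\eta=Q_{\max}\sqrt{2\epsilon},\qquad\tau=\frac{2\eta}{\sqrt k},\qquad x_a=q_a-\frac1k\sum_{b\in M_k}q_b .$$
For $a\notin M_k$, Cauchy–Schwarz gives $x_a\le z_a+\eta/\sqrt k$. Since $\|z\|_2\le\eta$, at most $2k-1$ actions have $x_a>\tau$.

Scan the actions in order. Test whether $x_a$ exceeds the score of the last record, using $\tau$ until there is a record. Stop at the end or at the $(2k-1)$-st record. If a record occurred, the last one is an exact maximizer. A path is determined by its set of records, so these paths contribute at most $N^{2k-1}\le L/2$ leaves.

Only one path has no record, and on it $0\le\Delta\le\tau$. Attach there a list with $\Lambda=\lfloor L/(2N)\rfloor$ thresholds $j\tau/\Lambda$. The tree has at most $L$ leaves, and its regret is at most
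$$\tau/\Lambda\le23\,Q_{\max}\sqrt{\epsilon/r}\;N/L .$$
Lemma 4.1 completes the upper bound of Thm. 4.2.

**Shallow Trees for Discounted Returns.** Let $H<\infty$ and $1\le k\le N$. Here we use the linear residual $z=q-\langle q,h\rangle h$. It satisfies $\|z\|_2\le\eta$, and $\langle q,h\rangle\ge0$.

Call $a$ *large* if $z_a>\eta/\sqrt k$. Let $\pi_0$ choose the best action among $M_k$ and the large actions, breaking ties by index. Some $a\in M_k$ has $z_a\ge-\eta/\sqrt k$, so $\pi_0$ has regret at most $2\eta/\sqrt k$.

We imitate $\pi_0$ with a random tree. Its first tests are $y_t=\operatorname{sign}(\langle g_t,z\rangle+\eta\xi_t)$, with independent standard Gaussians $g_t\in\mathbb R^N$ and $\xi_t\in\mathbb R$. Then
$$\psi:=\mathbb E[y_tg_t]=\sqrt{2/\pi}\ \frac{z}{\sqrt{\|z\|_2^2+\eta^2}},\qquad\|\psi\|_2^2\le1/\pi .$$
Large actions have $\psi_a\ge3\beta$, where $\beta=1/(3\sqrt{\pi k})$. Each coordinate of $y_tg_t$ is sub-Gaussian. After $Ck\ln(NH)$ tests, the empirical mean is therefore within $\beta$ of $\psi$ in every coordinate, except with probability $1/(NH)$.

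On this event, the actions with empirical mean at least $2\beta$ include all large actions and number at most $9k$. Discard this shortlist if it is longer. Test each member for being large, and compare the survivors and $M_k$ exactly.

The depth is $O(k\ln(NH))$. At each fixed state, the tree agrees with $\pi_0$ except with probability $1/(NH)$. Its action is never worse than $a_0$.

Couple its trajectory with that of $\pi_0$, which is independent of the random tree. They disagree by time $t$ with probability at most $(t+1)/(NH)$. Since $(1-\gamma)\sum_t\gamma^t(t+1)=H$, Lemma 4.1 and (2) bound the expected gap by
$$2\eta/\sqrt k+2Q_{\max}\sqrt\epsilon/N .$$
Some deterministic tree does at least as well. Take $k=\lfloor D/(C\ln(NH))\rfloor$, and use the single leaf $a_0$ if $k=0$ or $H=\infty$. This proves the upper bound of Thm. 4.5.

## 6 Conclusion and Future Works

For linear critics and the average return, the optimal gap is governed by the number of leaves per joint action. Threshold lists are optimal at polynomial size, and the best hyperplane trees improve on the rate $N/L$ by a factor of order $\sqrt{\log_NL}$. Balanced growth gains only a constant factor in the worst case, up to nearly linear depth, unless the return is discounted.

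The results are asymptotic, the constants are not optimized, and the hard instances have $N$-dimensional observations. We do not determine the leaf law for $L>2^{N^{1/6}}$ or at short horizons. Under an average cosine constraint, our leaf bounds differ by $\sqrt{\log_NL}$. At short horizons, our depth bounds differ by up to $\sqrt{\log N}$.

## A Theoretical Proofs

### A.1 Proof of Thm. 4.3

Fix the tree. Let $k=\lceil12r\rceil\le13r$ and $\lambda=1/(16k)$. Choose a set $S$ of $2k$ red and $2k$ blue coordinates uniformly at random. Write $v_U$ for the restriction of a vector $v$ to a coordinate set $U$.

**Exposed coordinates.** Let $V\subseteq\mathbb R^N$ be a subspace and $0<\alpha\le1$. A coordinate $i\in S$ is *$\alpha$-exposed by $V$* if some $v\in V$ has $|v_i|>\alpha\|v_{S^c}\|_2$.

**Lemma A.1.**

(a) *If $i\in S$ is not $\alpha$-exposed by $V$, there is $f\in V^\perp$ with $f_S=e_i$ and $\|f_{S^c}\|_2\le\alpha$.*

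(b) *Fix $V$ with $\dim V\le d$. Let $X$ count the $\alpha$-exposed members of $S$ of a given color. For $1\le j\le2k$,*
$$\mathbb E\binom Xj\le\binom{2k}j\Big(\frac{8j^2d}{\alpha^2N}\Big)^j .$$

*Proof.* (a) The map $v_{S^c}\mapsto-v_i$, for $v\in V$, is a well-defined linear functional of norm at most $\alpha$. Let $f_{S^c}$ be a vector of the same norm representing it.

(b) Let $I$ be a uniform $j$-subset of the members of $S$ of that color, and condition on $S_0=S\setminus I$. Then $I$ is a uniform $j$-subset of at least $N/3-2k\ge N/4$ coordinates. It thus has at least $(N/(4j))^j$ possible values. Call a value *bad* if all its members are exposed when $S=S_0\cup I$.

For a coordinate set $U$, let $\Pi_U$ be the orthogonal projector of $\mathbb R^U$ onto $\{v_U:v\in V\}$. Put
$$Z(U)=\{i\in U:(\Pi_U)_{ii}\ge\alpha^2/(2j)\}.$$
Since $\operatorname{tr}\Pi_U\le d$, we have $|Z(U)|\le2jd/\alpha^2$.

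Suppose $I$ is bad, $\emptyset\ne I'\subseteq I$, and $U=S^c\cup I'$. A vector $v$ exposing a member of $I'$ gives
$$\sum_{i\in I'}(\Pi_U)_{ii}\ge\frac{\|v_{I'}\|_2^2}{\|v_U\|_2^2}\ge\frac{\alpha^2}{1+\alpha^2}\ge\frac{\alpha^2}2 .$$
Thus $I'$ meets $Z(U)$.

Every bad $I$ can therefore be generated by starting from $U=S_0^c$ and removing a member of $Z(U)$ from $U$, $j$ times in succession. There are at most $(2jd/\alpha^2)^j$ bad values. Finally, $\mathbb E\binom Xj=\binom{2k}j\Pr(I\text{ is bad})$. ∎

**Heavy paths and runs.** At each internal node, call the child with fewer leaves *light* and the other *heavy*, breaking ties arbitrarily. For a node $v$, let $V_v$ be the span of the normals of the tests at which the path to $v$ takes the light child. Then $\dim V_v\le\log_2L$. The space $V_v$ is constant along a heavy path, so there are at most $L$ such spaces.

Consider a maximal heavy path $p_1,\dots,p_s$. Its *items* are the light subtrees of $p_1,\dots,p_{s-1}$, followed by the leaf $p_s$. A *run* $\Gamma$ is a nonempty interval of items, say those at $p_i,\dots,p_j$. Its *entry* is $p_i$, and $|\Gamma|$ is its number of leaves.

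Let $W_\Gamma$ be the span of $V_{p_i}$, the normals at the internal nodes among $p_i,\dots,p_j$, and all normals inside the items of $\Gamma$. Then
$$\dim W_\Gamma\le|\Gamma|+\log_2L .$$

We arrange runs in a hierarchy that does not depend on $S$. Its root $\Gamma_0$ is the full run of the root's heavy path. Children are defined as follows.

- A run with several items has at most three children: the first item at which the cumulative size exceeds $|\Gamma|/2$, the run before that item, and the run after it.
- A single item that is not a leaf has one child, the full run of the heavy path starting at its root.
- A single leaf has no children.

Every item of a full run with at least two leaves has at most half of those leaves. Hence sizes halve within three generations. Each leaf thus belongs to at most three runs of the hierarchy with size in $(2^{j-1},2^j]$, and there are at most $6L2^{-j}$ such runs.

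**Choosing $S$.** Let $\operatorname{Act}(v)$ be the set of members of $S$ that are not $\lambda$-exposed by $V_v$. This set can only shrink as $v$ moves down the tree. Call a run *blind* if, in each color, fewer than $k$ members of $S$ are $\frac14$-exposed by $W_\Gamma$.

**Lemma A.2.** *There is a choice of $S$ such that:*

(i) *for every node $v$, fewer than $k$ members of each color lie outside $\operatorname{Act}(v)$;*

(ii) *at most $CL/N$ runs of the hierarchy are not blind.*

*Proof.* By Lemma A.1(b) with $j=k$ and a union bound, (i) fails with probability at most
$$2L\Big(\frac{8192\,k^4\log_2L}N\Big)^k\le2LN^{-k/6}\le\frac2L .$$
Here we used $\log_2L\le N^{1/6}$, $k\le13N^{1/6}/\log_2N$, and that $N$ is large.

Next take $j=2$. Since $\binom{2k}2/\binom k2\le6$, a run fails to be blind with probability at most $C(|\Gamma|+\log_2L)^2/N^2$. The expected number of such runs is at most
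$$\sum_{j\ge0}6L2^{-j}\min\Big\{1,\frac{C(2^j+\log_2L)^2}{N^2}\Big\}=O\Big(\frac LN+\frac{L\log^2L}{N^2}\Big)=O\Big(\frac LN\Big).$$
By Markov's inequality, (ii) holds with probability at least $1/2$. ∎

Fix this $S$. A run consisting of one leaf $v$ has $W_\Gamma=V_v$, so it is blind by (i). Define $b(\Gamma)=1$ if $\Gamma$ is blind, and otherwise let $b(\Gamma)$ be the sum of $b$ over its children. By (ii) and $L\ge N$,
$$b(\Gamma_0)\le1+2CL/N=O(L/N).\tag{4}$$

**The convex body.** Define
$$K=\Big\{u\in\mathbb R^N:\ 0\le u_i\le1\ \ (i\in S),\quad\lambda\sum_{i\in S}(1-u_i)+\|u_{S^c}\|_2\le\tfrac12\Big\}.$$
This set is convex. It contains $0$ because $\lambda|S|=1/4$. Its points satisfy $\|u\|_\infty\le1$ and $\|u\|_2^2\le4k+\frac14\le64r$.

A *frame at a node $p$* is a triple $(x,t,\rho)$ with $t,\rho\ge0$ and $t+\rho\le1$, such that:

- $x\in tK$, and $x_i=t$ for every $i\in\operatorname{Act}(p)$;
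- every point of $F=x+\rho(K\cap V_p^\perp)$ passes through $p$.

By convexity, $F\subseteq(t+\rho)K\subseteq K$.

**Lemma A.3** (Shrinking Lemma). *Suppose $\operatorname{err}_T\le\delta$ on $K$, where $\delta>0$. Let $\Gamma$ be a run of the hierarchy with entry $p$, and put $\sigma=3\delta\,b(\Gamma)$. If $(x,t,\rho)$ is a frame at $p$ and $\rho\ge\sigma$, then no point of $x+(\rho-\sigma)(K\cap V_p^\perp)$ ends in a leaf of $\Gamma$.*

*Proof.* We use induction from the bottom of the hierarchy.

First suppose $\Gamma$ has several items and is not blind. Apply the induction hypothesis to its first child $\Gamma_1$. After the radius is reduced by $3\delta b(\Gamma_1)$, all points avoid $\Gamma_1$, so they reach the entry of the next child. That entry is on the same heavy path, and we obtain a frame there. Repeating this for the remaining children reduces the radius by $\sigma$ in total and proves the claim.

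In the remaining cases, suppose for a contradiction that $y=x+(\rho-\sigma)u$, with $u\in K\cap V_p^\perp$, ends in an item of $\Gamma$. Let $v$ be the root of that item. Note that $V_p\subseteq V_v\subseteq W_\Gamma$.

For each $i\in\operatorname{Act}(v)$, Lemma A.1(a) gives $f^{(i)}\in V_v^\perp$ with $f^{(i)}_S=e_i$ and $\|f^{(i)}_{S^c}\|_2\le\lambda$. Set
$$u'=u+\sum_{i\in\operatorname{Act}(v)}(1-u_i)f^{(i)},\qquad y'=x+(\rho-\sigma)u',\qquad t'=t+\rho-\sigma .$$
In the inequality defining $K$, the first term falls by $\lambda\sum_{i\in\operatorname{Act}(v)}(1-u_i)$, and the second rises by at most that amount. Hence $u'\in K\cap V_p^\perp$. It follows that $y'\in t'K$, that $y'_i=t'$ on $\operatorname{Act}(v)$, and that
$$F':=y'+\sigma(K\cap V_v^\perp)\subseteq F .$$

Every point of $F'$ passes through $p$ and differs from $y$ by a vector in $V_v^\perp$. If $v$ is a light child, these points all agree with $y$ on the test at its parent. Otherwise $v$ is the last leaf of the heavy path. Either way, every point of $F'$ ends in the item at $v$ or in an earlier item of $\Gamma$.

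*Case 1: $\Gamma$ is a single item and is not blind.* Then $(y',t',\sigma)$ is a frame at $v$. The child of $\Gamma$ has entry $v$, the same leaves, and the same value of $b$. By induction, $y'$ ends in none of those leaves, a contradiction.

*Case 2: $\Gamma$ is blind.* Then $\sigma=3\delta$. The point $y'$ ends in a leaf of $\Gamma$, which we may assume is red. By blindness and Lemma A.2(i), one of the $2k$ blue members of $S$, say $i$, lies in $\operatorname{Act}(v)$ and is not $\frac14$-exposed by $W_\Gamma$.

Take $f\in W_\Gamma^\perp$ with $f_S=e_i$ and $\|f_{S^c}\|_2\le\frac14$. Then $f\in K\cap V_v^\perp$, so $q=y'+\sigma f$ lies in $F'$. It passes through $p$ and agrees with $y'$ on every test of $\Gamma$. Hence it ends in the same red leaf.

However, $q_i=t'+\sigma$. The red coordinates in $S$ are at most $t'$. The coordinates outside $S$ are at most $(t'+\sigma)/2$, since $q\in(t'+\sigma)K$. Therefore $\operatorname{err}_T(q)\ge\sigma/2>\delta$, a contradiction. ∎

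To finish, put $\delta=1/(3b(\Gamma_0))$. The triple $(0,0,1)$ is a frame at the root. If the error were at most $\delta$ on $K$, Lemma A.3 would imply that the point $0$ ends in no leaf. Hence some $q\in K$ has error greater than $\delta$. By (4), $\delta\ge cN/L$. This proves Thm. 4.3. ∎

### A.2 Proof of the Lower Bound in Thm. 4.2

We first pass to one finite set that is hard for every tree.

**Lemma A.4.** *Let $U\subseteq\mathbb R^N$ be open and $\delta>0$. Suppose every tree with at most $L$ leaves has error at least $2\delta$ somewhere in $U$. Then there is a finite $X\subset U$ on which every such tree has error greater than $\delta$ somewhere.*

*Proof.* Suppose not. Enumerate a countable dense subset of $U$, and choose trees $T_j$ with error at most $\delta$ on the first $j$ points. Represent every test by a unit vector $(w,\theta)$. Along a subsequence, the shape and labels are constant and all these vectors converge.

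Choose $\xi$ orthogonal to no nonzero limiting normal. Let $T_\infty$ route $q$ as the limiting tests route $q+s\xi$ for all small $s>0$. Each of its tests is a weak or strict affine inequality, so $T_\infty$ is an admissible tree.

Fix $q\in U$. For small $s>0$, the point $q+s\xi$ lies on no limiting hyperplane. Each enumerated point close enough to it follows its route in $T_j$ for all large $j$. So the label $T_\infty(q)$ has error at most $\delta$ at points arbitrarily close to $q$. The error of a fixed label is continuous. Thus $T_\infty$ has error at most $\delta$ throughout $U$, a contradiction. ∎

**Embedding in $\mathcal M$.** Let $X$ be a finite subset of the open ball of radius $\varrho$. Put $h=\mathbf 1/\sqrt N$ and
$$\Omega=\Big\{\frac{Q_{\max}}2\Big(h+\frac{\sqrt\epsilon}{\varrho}\,x\Big):x\in X\Big\}.\tag{5}$$
These vectors have norm at most $Q_{\max}$. Each makes an acute angle $\varphi$ with $h$, and $1-\cos\varphi\le\sin^2\varphi\le\epsilon$. The affine map in (5) preserves the class of trees and multiplies errors and regrets by $Q_{\max}\sqrt\epsilon/(2\varrho)$.

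For any transition kernel on $\Omega$, define
$$R(o,a)=o_a-\gamma\sum_{o'}P(o'|o,a)\max_bo'_b .$$
Then $q(o)=o$ solves (1) with $\bar g=0$, so the problem belongs to $\mathcal M$.

**The instance.** Color the joint actions as in Step 1 of Section 4. Each color has at least $N/3$ members. Apply Thm. 4.3 and Lemma A.4 to the open ball of radius $\varrho=9\sqrt r$, and then apply (5). Every $L$-leaf tree of agent 1 now has error greater than
$$\delta'=cQ_{\max}\sqrt{\epsilon/r}\;N/L$$
at some state.

Arrange the states in a cycle. A joint action with regret greater than $\delta'$ leaves the state unchanged, and every other joint action advances it. A tree policy eventually stops at a state where its regret exceeds $\delta'$. If the other agents are unrestricted, they still cannot pass a state where agent 1 has error greater than $\delta'$. In either case, at most $|\Omega|$ steps have regret at most $\delta'$. The telescoping in Lemma 4.1 gives a gap of at least $\delta'$.

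For $L\le N$, the lower bound follows from the case $L=N$ by monotonicity, and the upper bound is (2). ∎

### A.3 Proof of the Lower Bound in Thm. 4.5

Use the same coloring. Let $\ell=\min\{D,\ln(eH)\}\ge1$ and $\mu=\sqrt{\ell/(3D)}$. With $g$ standard Gaussian in $\mathbb R^N$, let $\mathbb P_0$ be the law of $g/\sqrt N$ and $\mathbb P_i$ the law of $\mu e_i+g/\sqrt N$.

Fix a color-labeled tree of depth at most $D$. Orthonormalize the normals along the input's path, skipping dependent ones, to obtain $v_1,v_2,\dots$. Reveal the numbers $\langle q,v_t\rangle$ in order. Each $v_t$ is determined by the earlier numbers, and the full sequence determines the leaf.

Given the past, the next number is Gaussian with variance $1/N$. Its mean is $0$ under $\mathbb P_0$ and $\mu v_{t,i}$ under $\mathbb P_i$. Let $\kappa_i$ be the Kullback–Leibler divergence of the output law under $\mathbb P_0$ from that under $\mathbb P_i$. The chain rule and data processing give
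$$\sum_i\kappa_i\le\frac{\mu^2N}2\,\mathbb E_0\sum_t\|v_t\|_2^2\le\frac{\ell N}6 .$$

Some color, say red, is output with $\mathbb P_0$-probability at least $1/2$. Then $\kappa_i\ge\frac12\ln(1/\mathbb P_i(\text{red}))-\ln2$, so $\mathbb P_i(\text{red})\ge\frac14e^{-2\kappa_i}$. The average of $\kappa_i$ over blue coordinates is at most $\ell/2$. Draw $i$ uniformly and then $q\sim\mathbb P_i$. By Jensen's inequality,
$$\Pr(i\text{ is blue and the output is red})\ge e^{-\ell}/12 .$$

Replace $q$ by $0$ whenever $\|g\|_2>2\sqrt N$ or $\|g\|_\infty>\mu\sqrt N/4$. This happens with probability at most
$$e^{-N/2}+2Ne^{-\ell N/(96D)}\le e^{-\ell}/24,$$
because $D\le cN/\ln N$ with $c$ small. The resulting distribution is supported in the open ball of radius 3. Under it, every depth-$D$ tree has error at least $\mu/2$ with probability at least $e^{-\ell}/24$.

These error events are Boolean combinations of a bounded number of halfspaces, so they form a class of finite VC dimension. Empirical frequencies converge uniformly over such a class [19]. Hence there is a finitely supported distribution $\nu$ in the same ball under which each of them has probability at least $p=e^{-\ell}/48$.

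Embed the support of $\nu$ by (5) with $\varrho=3$, and draw the initial state from $\nu$. If the joint action has regret at least $\delta'=\mu Q_{\max}\sqrt\epsilon/12$, the state stays fixed. Otherwise it is redrawn from $\nu$.

Under any tree policy, the states with regret at least $\delta'$ have visitation probability 1 when $\gamma=1$. When $\gamma<1$, we have $pH\ge1/(48e)$, and their visitation probability is at least
$$(1-\gamma)\sum_{t\ge0}\gamma^t\big(1-(1-p)^{t+1}\big)=\frac p{1-\gamma+\gamma p}\ge\frac1{48e+1}.$$
By Lemma 4.1, the gap is at least $cQ_{\max}\sqrt{\epsilon\,\ell/D}$. ∎
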